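\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{asn}{Assumption}[section]

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\sfR}{\mathsf{R}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of the Multilevel Particle Filter Theorem}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The multilevel particle filter of Jasra, Kamatani, Law and Zhou estimates the filter of a partially observed diffusion with mean-square error $\cO(\varepsilon^2)$, at a cost determined by the rates of the underlying discretization. A short and self-contained proof of this theorem is given, together with the non-asymptotic error bound on which it rests. The error at each level is written as a sum of one-step errors of ratios of sample means. Interpolating between the fine and the coarse sample then controls the variance and the bias of each term at once, using second moments only. The effect of resampling is controlled by one first-moment inequality. No convergence theorem for particle filters and no analysis of ancestral lines is needed.
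\end{abstract}

\section{Introduction}

When a random quantity can be simulated only after discretization, the multilevel Monte Carlo method \cite{heinrich,giles} writes its expectation as a coarse value plus a sum of corrections. The corrections are estimated from coupled samples, so that few samples are needed where they are expensive. In Bayesian problems the corrections are differences of ratios, and their estimators are biased; see \cite{beskos}. In filtering there is the further difficulty that resampling damages the coupling.

The multilevel particle filter (MLPF) of Jasra, Kamatani, Law and Zhou \cite{jklz} resamples the fine and coarse particles through a maximal coupling of their indices, a device also found in \cite{chopin}. Their main theorem states that the usual multilevel complexity is attained, with the strong rate $\beta$ replaced by $\beta/2$. Its proof has three substantial parts. The variance of a correction is bounded by induction in time, using a six-term identity for differences of ratios and $\mathbb{L}_p$ bounds for each filter. Its bias is bounded by a second induction, which uses the first and a bias theorem for particle filters. Finally, the distance within a pair of particles is bounded by following the set of pairs whose ancestors have always agreed.

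Later analyses build on these arguments or on variants of them. The work \cite{jkoz} on normalizing constants starts from the variance bound of \cite{jklz}. In \cite{jyh} a martingale plus remainder decomposition is used, and in \cite{jmo} the set of pairs with common ancestors is extended to triples. Central limit theorems are proved in \cite{jy}; the quantity $\sigma_l$ below is a finite-sample relative of the asymptotic standard deviation found there.

In this article the first two parts are replaced by one elementary lemma on sample means (Lemma \ref{lem:means}), which is applied once at each time, conditionally on the past. The third is replaced by the one-step inequality \eqref{eq:resample}. Both theorems of \cite[Section 4]{jklz} are recovered. The condition $\gamma/\alpha<2$, which enters the original argument through \cite[Corollary D.1]{jklz}, is not required. Results of \cite{jklz} are numbered here as in its arXiv version of October 2015, and none of them is used in the proofs.

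Several ingredients are borrowed. The telescoping sum over time is that of Del Moral and Guionnet \cite{dmg}; see \cite[Chapter 7]{delmoral}, and \cite{dmgerber} for a recent use. The $\cO(1/N)$ bias of a single ratio estimator is classical (e.g.~\cite{agapiou}), and Lemma \ref{lem:means} is a two-sample form of the delta method. An estimate of the probability of unequal indices, similar to \eqref{eq:split}, occurs in the proof of \cite[Lemma D.3]{jklz}. The sample sizes are chosen as in \cite{giles,jklz}. The simplification comes from performing the telescoping first, so that fine and coarse need only be compared for independent samples.

\section{Set Up}

Consider the diffusion
\[
dX_t=a(X_t)\,dt+b(X_t)\,dW_t,\qquad X_t\in\bbR^d,\qquad X_0\sim\eta_0,
\]
and let $Q^\infty$ be its transition kernel over one unit of time. Data $y_1,y_2,\dots$ are recorded at integer times and are regarded as fixed. The likelihood at time $p\ge1$ is $G_p(x)=G(y_p,x)$, and $G_0\equiv1$.

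\begin{asn}[Observation properties]\label{asn:g}
There are $c>1$ and $C>0$ such that $c^{-1}\le G_p(x)\le c$ and $|G_p(x)-G_p(x')|\le C|x-x'|$ for all $p,x,x'$.
\end{asn}

Write $\BL$ for the bounded Lipschitz functions from $\bbR^d$ to $\bbR$, $\|\cdot\|$ for the supremum norm, and $\|Z\|_2=\bbE[|Z|^2]^{1/2}$. For $l=0,1,\dots$, let $Q^l$ be the kernel of a numerical scheme with step $h_l=2^{-l}$. The scheme is understood to approximate the diffusion, in the sense that $Q^lf\to Q^\infty f$ pointwise for $f\in\BL$. Nothing else about the diffusion will be used, beyond the assumptions of Section \ref{sec:theo}.

For $l\in\{0,1,\dots,\infty\}$, let $(X^l_p)_{p\ge0}$ be the Markov chain with initial law $\eta_0$ and kernel $Q^l$. The filter at time $m$ and level $l$ is
\begin{equation}\label{eq:filter}
\heta^l_m(\varphi)=\frac{\bbE\big[\varphi(X^l_m)\prod_{p=0}^mG_p(X^l_p)\big]}{\bbE\big[\prod_{p=0}^mG_p(X^l_p)\big]},
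\end{equation}
and the quantity to be estimated is $\heta^\infty_m(\varphi)$.

\section{Multilevel Particle Filters}

For $l\ge1$, let $M^l$ be a Markov kernel on $\bbR^d\times\bbR^d$ such that $M^l((x,x'),\cdot)$ has marginals $Q^l(x,\cdot)$ and $Q^{l-1}(x',\cdot)$. Level $l$ of the algorithm of \cite{jklz} carries $N_l$ pairs $U^{l,i}_p=(U^{l,i}_{p,1},U^{l,i}_{p,2})$, with weights
\[
w^{l,i}_{p,j}=\frac{G_p(U^{l,i}_{p,j})}{\sum_{k=1}^{N_l}G_p(U^{l,k}_{p,j})},\qquad j\in\{1,2\}.
\]
At time $0$ the points $U^{l,i}_{0,1}=U^{l,i}_{0,2}$ are i.i.d.\ with law $\eta_0$, and $\hU^{l,i}_0=U^{l,i}_0$. For $p=1,2,\dots$, each of the following steps is performed independently over $i$.
\begin{itemize}
\item[(i)] \textbf{Mutation.} Draw $U^{l,i}_p\sim M^l(\hU^{l,i}_{p-1},\cdot)$.
\item[(ii)] \textbf{Coupled resampling.} Let $v^k=w^{l,k}_{p,1}\wedge w^{l,k}_{p,2}$. With probability $\sum_kv^k$, draw one index $I_1=I_2$ with probabilities proportional to $v^k$. Otherwise draw $I_1,I_2$ independently, $I_j$ with probabilities proportional to $w^{l,k}_{p,j}-v^k$. Set $\hU^{l,i}_p=(U^{l,I_1}_{p,1},U^{l,I_2}_{p,2})$.
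\end{itemize}
In step (ii), $I_j$ equals $k$ with probability $w^{l,k}_{p,j}$. By symmetry, the laws of $U_p^{l,i}$ and $\hU_p^{l,i}$ do not depend on $i$.

Level $0$ has only the first coordinate, which moves by $M^0:=Q^0$ and is resampled multinomially. The levels $0,\dots,L$ are independent. The MLPF estimator is
\[
\heta^{\rm ML}_m(\varphi)=\sum_{l=0}^LA_l,\qquad
A_l=\sum_{i=1}^{N_l}\Big\{w^{l,i}_{m,1}\varphi(U^{l,i}_{m,1})-w^{l,i}_{m,2}\varphi(U^{l,i}_{m,2})\Big\},
\]
where the second term is absent for $l=0$. Its cost per observation is $\cC=\sum_{l=0}^LN_l\,{\rm COST}[M^l]$, where ${\rm COST}[M^l]$ is the work needed for one draw from $M^l$.

\section{Theoretical Results}\label{sec:theo}

For Markov kernels $P,P'$, put $|||P-P'|||=\sup\{\|Pf-P'f\|:f\in\BL,\ \|f\|\le1\}$.

\begin{asn}[Mutation]\label{asn:mut}
There is a $C>0$ such that $|Q^lf(x)-Q^lf(x')|\le C\|f\|\,|x-x'|$ for all $l\ge0$, $f\in\BL$ and $x,x'\in\bbR^d$.
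\end{asn}

On passing to the limit, this holds for $l=\infty$ as well. Given $\beta>0$, a sequence of random pairs $V^l=(V^l_1,V^l_2)$, $l\ge1$, will be called \emph{close} if
\[
\bbE|f(V^l_1)-f(V^l_2)|=\cO(h_l^{\beta/2})\qquad\text{for every }f\in\BL,
\]
where the implied constant may depend on $f$.

\begin{asn}[MLPF rates]\label{asn:rates}
There are $\alpha\ge\beta/2>0$ and $\gamma>0$ such that
\begin{itemize}
\item[{\rm(i)}] $|||Q^l-Q^{l-1}|||=\cO(h_l^\alpha)$;
\item[{\rm(ii)}] if $(V^l)$ is close and $\bbE[f(V^l_1)-f(V^l_2)]=\cO(h_l^\alpha)$ for every $f\in\BL$, then pairs drawn from $M^l(V^l,\cdot)$ form a close sequence;
\item[{\rm(iii)}] ${\rm COST}[M^l]=\cO(h_l^{-\gamma})$.
\end{itemize}
\end{asn}

Assumptions \ref{asn:g} and \ref{asn:mut} are Assumptions 2.2 and 4.1 of \cite{jklz}. Assumption \ref{asn:rates} is a part of Assumption 4.2 there; in particular, (ii) is the first-moment case of a condition imposed there for each moment.

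From now on $m\ge0$ and $\varphi\in\BL$ are fixed. The constant $C$ may change between occurrences and may depend on $m$, $\varphi$, the model and the data. It never depends on $l$, $L$, $N_l$ or $\varepsilon$.

The numerator and the denominator of \eqref{eq:filter} will be treated together. For $l\in\{0,1,\dots,\infty\}$ define $H^l_p:\bbR^d\to\bbR^2$ by
\begin{equation}\label{eq:H}
H^l_m=G_m\cdot(\varphi,1),\qquad H^l_p=G_p\cdot Q^lH^l_{p+1}\quad(0\le p<m).
\end{equation}
These functions take values in the rectangle $\sfR=[-c^m\|\varphi\|,c^m\|\varphi\|]\times[c^{-m},c^m]$, on which $\rho(z_1,z_2)=z_1/z_2$ has bounded derivatives of every order. By the Markov property,
\begin{equation}\label{eq:rho}
\heta^l_m(\varphi)=\rho\big(\eta_0(H^l_0)\big).
\end{equation}
The discrepancy at level $l$ is measured by $\sigma_0=1$ and
\[
\sigma_l=\sum_{p=0}^m\big\|H^l_p(U^{l,1}_{p,1})-H^{l-1}_p(U^{l,1}_{p,2})\big\|_2\qquad(l\ge1).
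\]

\subsection{Main Result}

The complexity theorem \cite[Theorem 4.1]{jklz} is stated first, and the error bound behind it second. The supporting results are proved in the appendices.

\begin{theorem}[MLPF]\label{thm:mlpf}
Suppose Assumptions \ref{asn:g}, \ref{asn:mut} and \ref{asn:rates} hold. For every $m\ge0$ and $\varphi\in\BL$ there is a $C<\infty$ with the following property. For every $\varepsilon>0$ one can choose $L\ge1$ and $N_0,\dots,N_L$ such that
\[
\bbE\Big[\big(\heta^{\rm ML}_m(\varphi)-\heta^\infty_m(\varphi)\big)^2\Big]\le C\varepsilon^2,
\]
with cost $\cC(\varepsilon)$ as in Table \ref{tab:cases}.
\end{theorem}

\begin{table}[h]
\begin{center}
\begin{tabular}{|c||c|c|}
\hline
CASE & $K(\varepsilon)$ & $\cC(\varepsilon)$\\ \hline\hline
$\beta>2\gamma$ & $\cO(1)$ & $\cO(\varepsilon^{-2})$\\ \hline
$\beta=2\gamma$ & $\cO(|\log\varepsilon|)$ & $\cO(\varepsilon^{-2}|\log\varepsilon|^2)$\\ \hline
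$\beta<2\gamma$ & $\cO(\varepsilon^{(\beta-2\gamma)/(4\alpha)})$ & $\cO(\varepsilon^{-2+(\beta-2\gamma)/(2\alpha)})$\\ \hline
\end{tabular}
\end{center}
\caption{Orders, as $\varepsilon\to0$, of the sum $K$ in \eqref{eq:choice} and of the cost.}
\label{tab:cases}
\end{table}

\begin{proof}
Summing Assumption \ref{asn:rates}(i) over the levels above $l$ gives $|||Q^l-Q^\infty|||\le Ch_l^\alpha$, so $\|H^l_p-H^\infty_p\|\le Ch_l^\alpha$ by Lemma \ref{lem:H}. In view of \eqref{eq:rho},
\[
|\heta^L_m(\varphi)-\heta^\infty_m(\varphi)|\le Ch_L^\alpha .
\]
Also, the coordinates of $H^\infty_p$ are fixed elements of $\BL$, again by Lemma \ref{lem:H}. Boundedness of $H_p^\infty$, Lemma \ref{lem:close} and $\alpha\ge\beta/2$ therefore give, for $l\ge1$,
\[
\sigma_l^2\le Ch_l^{2\alpha}+C\sum_{p=0}^m\bbE\big|H^\infty_p(U^{l,1}_{p,1})-H^\infty_p(U^{l,1}_{p,2})\big|\le Ch_l^{\beta/2}.
\]
Put $\cV=\sum_{l=0}^Lh_l^{\beta/2}/N_l$. By \eqref{eq:mse} below and the Cauchy--Schwarz inequality,
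\begin{equation}\label{eq:total}
\bbE\Big[\big(\heta^{\rm ML}_m(\varphi)-\heta^\infty_m(\varphi)\big)^2\Big]\le C\Big(\cV+\cV\sum_{l=0}^L\frac1{N_l}+h_L^{2\alpha}\Big).
\end{equation}
It suffices to treat $\varepsilon\le1/2$. Choose
\begin{equation}\label{eq:choice}
L=\big\lceil\alpha^{-1}\log_2(1/\varepsilon)\big\rceil,\qquad
K=\sum_{l=0}^Lh_l^{(\beta-2\gamma)/4},\qquad
N_l=\big\lceil\varepsilon^{-2}Kh_l^{(\beta+2\gamma)/4}\big\rceil .
\end{equation}
Then $h_L^\alpha\le\varepsilon$ and $\cV\le\varepsilon^2$. For $l\le L$ one has $h_l^{-\beta/2}\le h_L^{-\alpha}\le2^\alpha/\varepsilon$, whence $\sum_l1/N_l\le2^\alpha\cV/\varepsilon\le2^\alpha$. So \eqref{eq:total} is at most $C\varepsilon^2$. The same bound on $h_l^{-\beta/2}$ absorbs the rounding in $N_l$:
\[
\sum_{l=0}^LN_lh_l^{-\gamma}\le\varepsilon^{-2}K^2+\frac{2^\alpha}{\varepsilon}\sum_{l=0}^Lh_l^{(\beta-2\gamma)/2}\le(1+2^\alpha)\,\varepsilon^{-2}K^2 .
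\]
Evaluating the geometric sum $K$ gives the table.
\end{proof}

\begin{theorem}\label{thm:mse}
Under Assumption \ref{asn:g}, for all $L$ and $N_0,\dots,N_L\ge1$,
\begin{equation}\label{eq:mse}
\bbE\Big[\big(\heta^{\rm ML}_m(\varphi)-\heta^L_m(\varphi)\big)^2\Big]\le C\bigg\{\sum_{l=0}^L\frac{\sigma_l^2}{N_l}+\Big(\sum_{l=0}^L\frac{\sigma_l}{N_l}\Big)^2\bigg\}.
\end{equation}
If Assumption \ref{asn:mut} also holds, the right-hand side is at most
\begin{equation}\label{eq:B}
C\sum_{l=0}^L\frac1{N_l}\Big(B_l+\sum_{q\ne l}\frac{\sqrt{B_lB_q}}{N_q}\Big),
\end{equation}
where $B_0=1$ and, for $l\ge1$,
\[
B_l=\Big(\sum_{p=0}^m\big\||U^{l,1}_{p,1}-U^{l,1}_{p,2}|\wedge1\big\|_2+m\,|||Q^l-Q^{l-1}|||\Big)^2 .
\]
\end{theorem}

\begin{proof}
Let $\widetilde A_l=A_l-(\heta^l_m-\heta^{l-1}_m)(\varphi)$, with $\heta^{-1}_m=0$. These variables are independent and sum to $\heta^{\rm ML}_m(\varphi)-\heta^L_m(\varphi)$. The left-hand side of \eqref{eq:mse} is thus $\sum_l{\rm Var}(\widetilde A_l)+(\sum_l\bbE\widetilde A_l)^2$, and Theorem \ref{thm:level} bounds both terms. Under Assumption \ref{asn:mut}, Lemma \ref{lem:H} gives $\sigma_l\le C\sqrt{B_l}$. Expanding the square and using $N_l^{-2}\le N_l^{-1}$ yields \eqref{eq:B}.
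\end{proof}

The bound \eqref{eq:B} implies \cite[Theorem 4.2]{jklz}, where $B_l$ contains additional total variation terms.

\section{Conclusions}

The MLPF theorem has been reduced to a Taylor estimate for independent samples and a one-step bound for resampling. Theorem \ref{thm:mse} uses only that the index pairs are drawn independently from some coupling of the two weight vectors, so it applies to any resampling rule of that kind. The halving of $\beta$ occurs where a second moment is bounded by a first moment, in the estimate of $\sigma_l^2$. A lower bound indicating that such a loss is intrinsic to maximally coupled resampling is given, in a related setting, in \cite{beh}. As in \cite{jklz}, the constants depend on $m$, and no uniformity in time is claimed. The verification of the hypotheses for particular numerical schemes is a separate matter, which has not been revisited.

\appendix

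\section{Feynman--Kac Functions}

\begin{lem}\label{lem:H}
Assume \ref{asn:g} and \ref{asn:mut}. For $0\le p\le m$ and $k,l\in\{0,1,\dots,\infty\}$,
\[
|H^l_p(x)-H^l_p(x')|\le C\,(|x-x'|\wedge1),\qquad \|H^l_p-H^k_p\|\le C(m-p)\,|||Q^l-Q^k||| .
\]
\end{lem}

\begin{proof}
Use backward induction on $p$; both claims are clear for $p=m$. For $p<m$, the two factors of $H^l_p$ in \eqref{eq:H} are bounded and Lipschitz, uniformly in $l$, which gives the first claim. The second follows from
\[
H^l_p-H^k_p=G_p\cdot\big\{(Q^l-Q^k)H^l_{p+1}+Q^k(H^l_{p+1}-H^k_{p+1})\big\}.\qedhere
\]
\end{proof}

\section{$\mathbb{L}_2$-Error and Bias}

\begin{theorem}\label{thm:level}
Assume \ref{asn:g}. For all $l\ge0$ and $N_l\ge1$, the error $\widetilde A_l=A_l-(\heta^l_m-\heta^{l-1}_m)(\varphi)$ satisfies
\[
\|\widetilde A_l\|_2\le\frac{C\sigma_l}{\sqrt{N_l}},\qquad|\bbE\widetilde A_l|\le\frac{C\sigma_l}{N_l}.
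\]
\end{theorem}

\begin{proof}
Put $\xi^i_p=H^l_p(U^{l,i}_{p,1})$ and $\zeta^i_p=H^{l-1}_p(U^{l,i}_{p,2})$, with $\zeta^i_p=(0,1)$ if $l=0$. A bar denotes the average over $i$. Let $\cF_p=\sigma(U^{l,i}_q:q\le p,\ i\le N_l)$, let $\cF_{-1}$ be trivial, and write $\bbE_p=\bbE[\,\cdot\,|\cF_p]$. For $1\le p\le m$, the algorithm and \eqref{eq:H} give
\[
\bbE_{p-1}\bar\xi_p=\sum_iw^{l,i}_{p-1,1}\,Q^lH^l_p(U^{l,i}_{p-1,1})=\frac{\bar\xi_{p-1}}{N_l^{-1}\sum_iG_{p-1}(U^{l,i}_{p-1,1})}.
\]
Since $\rho$ is unchanged when its argument is multiplied by a positive scalar, $\rho(\bbE_{p-1}\bar\xi_p)=\rho(\bar\xi_{p-1})$. The same identity holds for $\zeta$. At the two ends,
\[
\rho(\bar\xi_m)-\rho(\bar\zeta_m)=A_l,\qquad \rho(\bbE\bar\xi_0)-\rho(\bbE\bar\zeta_0)=(\heta^l_m-\heta^{l-1}_m)(\varphi),
\]
the latter by \eqref{eq:rho}. Hence the following sum telescopes:
\[
\widetilde A_l=\sum_{p=0}^m\Delta_p,\qquad
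\Delta_p=\big\{\rho(\bar\xi_p)-\rho(\bbE_{p-1}\bar\xi_p)\big\}-\big\{\rho(\bar\zeta_p)-\rho(\bbE_{p-1}\bar\zeta_p)\big\}.
\]
Given $\cF_{p-1}$, the pairs $(\xi^i_p,\zeta^i_p)$ are independent. Apply Lemma \ref{lem:means} to their conditional law, with $\delta_p^2=N_l^{-1}\sum_i\bbE_{p-1}|\xi^i_p-\zeta^i_p|^2$, and take expectations:
\[
\|\Delta_p\|_2\le\frac{C\|\delta_p\|_2}{\sqrt{N_l}},\qquad|\bbE\Delta_p|\le\frac{C\,\bbE\delta_p}{N_l}\le\frac{C\|\delta_p\|_2}{N_l}.
\]
Now sum over $p$. As $\|\delta_p\|_2=\|\xi^1_p-\zeta^1_p\|_2$, the sum $\sum_p\|\delta_p\|_2$ equals $\sigma_l$ if $l\ge1$, and is at most $C$ if $l=0$.
\end{proof}

\begin{lem}\label{lem:means}
Let $(\xi^i,\zeta^i)$, $1\le i\le N$, be independent random pairs in $\sfR\times\sfR$, with averages $(\bar\xi,\bar\zeta)$, and let $\delta^2=N^{-1}\sum_i\bbE|\xi^i-\zeta^i|^2$. Then
\[
\Delta=\big\{\rho(\bar\xi)-\rho(\bbE\bar\xi)\big\}-\big\{\rho(\bar\zeta)-\rho(\bbE\bar\zeta)\big\}
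\]
satisfies $\|\Delta\|_2\le C\delta/\sqrt N$ and $|\bbE\Delta|\le C\delta/N$, where $C$ depends only on $\sfR$.
\end{lem}

\begin{proof}
Put $D=\bar\xi-\bar\zeta$ and $Z_t=\bar\zeta+tD\in\sfR$ for $t\in[0,1]$. Both are averages of independent terms, so
\[
|\bbE D|\le\delta,\qquad\|D-\bbE D\|_2\le\delta/\sqrt N,\qquad\|Z_t-\bbE Z_t\|_2\le C/\sqrt N .
\]
Let $T_t=\nabla\rho(Z_t)-\nabla\rho(\bbE Z_t)$. Since $\nabla\rho$ is Lipschitz on $\sfR$, one has $\|T_t\|_2\le C/\sqrt N$. By Taylor's formula, $T_t$ differs from the centred variable $\nabla^2\rho(\bbE Z_t)(Z_t-\bbE Z_t)$ by at most $C|Z_t-\bbE Z_t|^2$, so $|\bbE T_t|\le C/N$. Integrating the derivative of $t\mapsto\rho(Z_t)-\rho(\bbE Z_t)$ gives
\[
\Delta=\int_0^1\Big\{\nabla\rho(Z_t)\cdot(D-\bbE D)+T_t\cdot\bbE D\Big\}\,dt .
\]
Each term of the integrand has $\mathbb{L}_2$ norm at most $C\delta/\sqrt N$. The mean of the integrand equals $\bbE[T_t\cdot(D-\bbE D)]+\bbE T_t\cdot\bbE D$, and each of these two terms is at most $C\delta/N$ in absolute value.
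\end{proof}

\section{Estimates for the Coupled Particles}

\begin{lem}\label{lem:close}
Assume \ref{asn:g} and \ref{asn:rates}{\rm(ii)}. For every $p\ge0$ and $f\in\BL$,
\[
\sup_{N_l\ge1}\bbE\big|f(U^{l,1}_{p,1})-f(U^{l,1}_{p,2})\big|=\cO(h_l^{\beta/2}).
\]
\end{lem}

\begin{proof}
For given $p$ and $f$, each $N_l$ can be chosen to attain at least half of the supremum. It is therefore enough to fix an arbitrary sequence $(N_l)$ and show that $(U^{l,1}_p)_l$ is close. This is true at time $0$, where the two coordinates agree and $\hU_0^{l,1}=U_0^{l,1}$. By induction, it remains to check that each step of the algorithm preserves closeness.

\smallskip\noindent\textbf{Mutation.} Suppose $(\hU^{l,1}_{p-1})_l$ is close. Let $V^l$ be the pair $\hU^{l,1}_{p-1}$ with its coordinates exchanged on the toss of an independent fair coin. Then $(V^l)$ is close and $\bbE[f(V^l_1)-f(V^l_2)]=0$, so pairs drawn from $M^l(V^l,\cdot)$ are close by Assumption \ref{asn:rates}(ii). The law of such a pair dominates one half of the law of $U^{l,1}_p$. Hence $(U^{l,1}_p)_l$ is close.

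\smallskip\noindent\textbf{Resampling.} Write $g^k_j=G_p(U^{l,k}_{p,j})$ and $S=\max_j\sum_kg^k_j\ge N_l/c$. The numbers $v^k$ of step (ii) satisfy $(g^k_1\wedge g^k_2)/S\le v^k\le c^2/N_l$. In particular,
\begin{equation}\label{eq:split}
1-\sum_kv^k\le\frac{S-\sum_kg^k_1\wedge g^k_2}{S}\le\frac{c}{N_l}\sum_k|g^k_1-g^k_2| .
\end{equation}
For any bounded measurable $F\ge0$ on $\bbR^d\times\bbR^d$, the conditional mean of $F(\hU^{l,1}_p)$ given the pairs $U^{l,k}_p$ is at most $\sum_kv^kF(U^{l,k}_p)+\|F\|(1-\sum_kv^k)$. Taking expectations,
\begin{equation}\label{eq:resample}
\bbE F(\hU^{l,1}_p)\le c^2\,\bbE F(U^{l,1}_p)+c\,\|F\|\,\bbE\big|G_p(U^{l,1}_{p,1})-G_p(U^{l,1}_{p,2})\big| .
\end{equation}
Take $F(x,x')=|f(x)-f(x')|$. Since $G_p\in\BL$, closeness of $(U^{l,1}_p)_l$ implies that of $(\hU^{l,1}_p)_l$.
\end{proof}

\begin{rem}
For diffusions, \cite[Appendix D]{jklz} works with the pointwise estimate
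\[
\int|u-u'|\,M^l\big((x,x'),d(u,u')\big)\le C\big(|x-x'|+h_l^{\beta/2}\big).
\]
Theorem \ref{thm:mlpf} also holds with this estimate in place of Assumption \ref{asn:rates}{\rm(ii)}. Indeed, take $F(x,x')=|x-x'|\wedge1$ and $e_p=\bbE F(U^{l,1}_p)$. Then $e_0=0$, and the estimate together with \eqref{eq:resample} gives $e_{p+1}\le C(e_p+h_l^{\beta/2})$. Thus $e_p=\cO(h_l^{\beta/2})$ uniformly in $N_l$, which implies the conclusion of Lemma \ref{lem:close}. As $F^\kappa\le F$ for $\kappa\ge1$, it also implies \cite[Theorem D.1]{jklz}.
\end{rem}

\begin{thebibliography}{99}

\bibitem{agapiou} S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} 32 (2017), 405--431.

\bibitem{beh} J. Beh, P. Del Moral and A. Jasra. Multilevel filtering on manifolds with light Schr\"odinger bridges. arXiv:2611.22443 (2026).

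\bibitem{beskos} A. Beskos, A. Jasra, K. Law, R. Tempone and Y. Zhou. Multilevel sequential Monte Carlo samplers. \emph{Stochastic Process. Appl.} 127 (2017), 1417--1440.

\bibitem{chopin} N. Chopin and S. S. Singh. On particle Gibbs sampling. \emph{Bernoulli} 21 (2015), 1855--1883.

\bibitem{delmoral} P. Del Moral. \emph{Feynman--Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, 2004.

\bibitem{dmgerber} P. Del Moral and M. Gerber. A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587 (2026).

\bibitem{dmg} P. Del Moral and A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37 (2001), 155--194.

\bibitem{giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56 (2008), 607--617.

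\bibitem{heinrich} S. Heinrich. Multilevel Monte Carlo methods. In \emph{Large-Scale Scientific Computing}, Springer, 2001, 58--67.

\bibitem{jklz} A. Jasra, K. Kamatani, K. J. H. Law and Y. Zhou. Multilevel particle filters. \emph{SIAM J. Numer. Anal.} 55 (2017), 3068--3096. arXiv:1510.04977.

\bibitem{jkoz} A. Jasra, K. Kamatani, P. P. Osei and Y. Zhou. Multilevel particle filters: normalizing constant estimation. arXiv:1605.04963 (2016).

\bibitem{jmo} A. Jasra, M. Maama and H. Ombao. Antithetic multilevel particle filters. arXiv:2301.12371 (2023).

\bibitem{jy} A. Jasra and F. Yu. Central limit theorems for coupled particle filters. arXiv:1810.04900 (2018).

\bibitem{jyh} A. Jasra, F. Yu and J. Heng. Multilevel particle filters for the non-linear filtering problem in continuous time. arXiv:1907.06328 (2019).

\end{thebibliography}

\end{document}
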